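# Sharp finite-sample robustness for amortised simulation-based inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural surrogates make inference for simulators cheap to repeat, and neural score-matching Bayes (NSM-Bayes) combines them with a guarantee against outliers. That guarantee says only that an infinitesimal contamination, or a single outlier, has a finite effect. In this paper we determine the size of the effect for any number of outliers. Suppose an adversary replaces $k$ of $n$ observations and the surrogate has error $\delta$. Under a standard condition on the prior, the symmetrised Kullback–Leibler divergence between the clean and contaminated posteriors is of order at most $k^2/n+k^2\delta/(k+\sqrt n)$, and this rate is attained. The result needs no convexity, identifiability or Gaussian limit, and it applies to masked autoregressive flows and to mixture density networks with bounded outputs.

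## 1 Introduction

Simulation-based inference (SBI; Cranmer et al., 2020) is used when a model can be sampled but its likelihood cannot be evaluated. Amortised methods train a neural surrogate once and reuse it on each new dataset, which exposes the surrogate to corrupted observations unlike any it was trained on. Bharti, Dellaporta, Hikida and Briol (2026) addressed this with NSM-Bayes, a generalised posterior built from a weighted score-matching loss. Their main theorem states that its posterior influence function is bounded. For a conjugate special case, they also bound the Kullback–Leibler (KL) divergence caused by one outlier.

These results do not say *how many* outliers the method can absorb. The bounds do not improve with the sample size, so they allow one outlier to distort the posterior however much clean data is collected. The usual ways to sharpen them rely on strong convexity or on a Gaussian approximation of the posterior. Neither can be assumed for a neural surrogate, which is non-convex in the parameter, is not exact, and may leave the parameter unidentified.

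We answer the question without changing the method. Let $\mathcal I_n(k)$ be the largest symmetrised KL divergence that an adversary can create by corrupting $k$ of $n$ observations, and let $\delta$ be the score error of the surrogate. Our main result gives

$$\mathbb E\,\mathcal I_n(k)\ \lesssim\ \frac{k^2}{n}+\frac{k^2\delta}{k+\sqrt n},\tag{1}$$

and we prove a matching worst-case lower bound for all $1\le k\le n$. The whole posterior is therefore asymptotically unaffected when

$$k=o\big(\min\{n^{1/2},\ n^{1/4}\delta^{-1/2}\}\big),$$

and this threshold is sharp. An accurate surrogate tolerates $o(n^{1/2})$ outliers, whereas a fixed surrogate error can reduce the tolerance to $o(n^{1/4})$. When a fixed fraction of the data is corrupted, we show that the score error of the posterior grows only linearly in that fraction.

Section 2 reviews earlier work. Section 3 presents the main idea, which is that $k$ adversarial observations move a generalised posterior no more than $O(k^2)$ clean ones do. Section 4 states the results and verifies their assumptions for neural architectures. For the flow analysed by Bharti et al., they hold on the same range of weights as in that paper.

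## 2 Background

Let $\mathcal X=\mathbb R^d$, and let $\pi$ be a prior on a Borel set $\Theta\subseteq\mathbb R^{d_\Theta}$. The clean observations $X_1,X_2,\dots$ are independent with law $\mathbb P_0$ and density $p_0$, and $\mathbb P_n$ is the empirical measure of the first $n$. We write $\mu f=\int f\,d\mu$ and $\operatorname{osc}f=\sup f-\inf f$. Expectations of suprema are outer expectations where necessary.

### 2.1 Neural Score-matching Bayes

Fix a trained surrogate $q(x|\theta)$ with score $s_\theta(x)=\nabla_x\log q(x|\theta)$, a weight $w:\mathcal X\to(0,\infty)$ and a learning rate $\beta>0$. The weighted score-matching loss (Hyvärinen, 2005; Barp et al., 2019) and the generalised posterior (Bissiri et al., 2016) given a data distribution $\mathbb Q$ are

$$\ell_\theta=w^2\|s_\theta\|^2+2\nabla\cdot(w^2s_\theta),\qquad \Pi_{\mathbb Q}(d\theta)\propto\exp(-\beta n\,\mathbb Q\ell_\theta)\,\pi(d\theta).$$

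The NSM-Bayes posterior is $\Pi_n=\Pi_{\mathbb P_n}$. The usual weight is the inverse multi-quadratic (IMQ) function $(1+\|x-x_0\|^2_{\Xi^{-1}})^{-1/\zeta}$, with $\Xi$ positive definite and $\zeta>0$. The squared-exponential weight $\exp(-\|x-x_0\|^2_{\Xi^{-1}})$ is an alternative.

When the prior has a density, the posterior influence function $\operatorname{PIF}(x^c,\theta)$ is the derivative at $\epsilon=0$ of the posterior density given $(1-\epsilon)\mathbb P_n+\epsilon\delta_{x^c}$. Theorem 2 of Bharti et al. (2026) states that it is bounded over $(x^c,\theta)$. Their assumptions are that $w$ and $\nabla w$ are bounded (A1), that integration by parts is valid (A2), and that

$$\|s_\theta\|\le f(\theta)\min\{w^{-1},\|\nabla w^2\|^{-1}\},\qquad|\nabla\cdot s_\theta|\le g(\theta)w^{-2},\tag{A4}$$

where $f\in L^2(\pi)$, $g\in L^1(\pi)$, and $(1+f^2+f+g)$ times the prior density is bounded.

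### 2.2 Robustness Guarantees for Generalised Posteriors

Bounded influence has been the main criterion in this literature (Ghosh and Basu, 2016; Matsubara et al., 2022; Altamirano et al., 2023), with a KL version introduced by Altamirano et al. (2024). In amortised SBI, Khoo et al. (2026) prove a related infinitesimal bound for minimum-distance summaries. Marusic et al. (2025) characterise bounded influence for M-posteriors and compute breakdown points in location models. These results *decide whether an effect is finite*, but do not give its rate in $n$ and $k$.

A second line of work proves concentration near the truth under finite contamination, for other losses (Chérief-Abdellatif and Alquier, 2020; Baraud, 2021; Khribch and Alquier, 2026). This locates the posterior mass without showing that the clean posterior is preserved. Bhatia et al. (2019) and Wu et al. (2026) do bound a Wasserstein distance to the clean posterior, but *require strong convexity*. For singular models, arXiv:2612.32978 studies the asymptotic influence of an independent sample on the ordinary posterior.

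Our proofs borrow four ideas. Caponnetto and Rakhlin (2006) used sampling noise to show that near-minimisers of an empirical risk lie close together. Aminian et al. (2021) identified the generalisation error of a Gibbs posterior with a symmetrised KL information, and our exchangeability step is a variant of their identity. We localise the prior as in Catoni (2007). Finally, we follow Watanabe (2009) in handling non-identifiability by resolution of singularities. To our knowledge, the comparison in Lemma 1 and the rate (1) are new.

## 3 Methodology

We first define the quantity to be bounded (Section 3.1), and then reduce it to one that involves only clean data (Section 3.2).

### 3.1 The Influence of Many Outliers

Write $J(\mu,\nu)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)$. For $k\ge1$, define

$$\mathcal N_k=\Big\{\mathbb Q:\ \sup_E|\mathbb Q(E)-\mathbb P_n(E)|\le k/n\Big\},\qquad\mathcal I_n(k)=\sup_{\mathbb Q\in\mathcal N_k}J(\Pi_n,\Pi_{\mathbb Q}).$$

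The set $\mathcal N_k$ contains every dataset obtained by inspecting the sample and replacing $k$ points. It also contains every Huber contamination of $\mathbb P_n$ of size at most $k/n$. In particular, $\mathcal I_n(1)$ dominates the KL influence function that Bharti et al. bound in the conjugate case.

**Assumption B1.** The weight $w$ is positive, bounded and $C^1$. The surrogate is positive, jointly measurable and $C^2$ in $x$. Both $w\|s_\theta\|$ and $|\nabla\cdot(w^2s_\theta)|$ are bounded over $(\theta,x)$. The density $p_0$ is positive and $C^1$, with $\mathbb P_0(w^2\|\nabla\log p_0\|^2)<\infty$.

The bounds on the surrogate follow from (A4) when $f$ and $g$ are constant. Under B1, integration by parts shows that $\mathbb P_0\ell_\theta$ differs by a constant from the weighted Fisher divergence

$$R(\theta)=\mathbb P_0\big(w^2\|s_\theta-\nabla\log p_0\|^2\big).$$

We measure the surrogate error, and its finite-sample version, by

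$$\delta^2=\operatorname*{ess\,inf}_{\pi}R,\qquad\delta_n^2=\frac2{\beta n}\log\Pi_{\mathbb P_0}\big(e^{\beta nR/2}\big).$$

Both are deterministic, and $\delta^2\le\delta_n^2\le\sup R<\infty$. Suppose the data come from the simulator at a point $\theta^\star$ in the support of $\pi$, and $R$ is continuous there. Then $\delta^2\le R(\theta^\star)$, which is the error left by training at the true parameter.

We compare parameters in three ways:

$$\rho(\theta,\theta')=\operatorname{osc}(\ell_\theta-\ell_{\theta'}),\quad\sigma(\theta,\theta')^2=\operatorname{Var}_{\mathbb P_0}(\ell_\theta-\ell_{\theta'}),\quad\Delta(\theta,\theta')^2=\mathbb P_0\big(w^2\|s_\theta-s_{\theta'}\|^2\big).$$

Here $\rho$ measures how strongly an outlier can favour one parameter over the other, and $\sigma$ measures the same for a typical clean point.

### 3.2 Trading Outliers for Clean Observations

For a probability measure $\nu$ on $\Theta$ and a bounded measurable $H$, let $\nu_H\propto e^H\nu$. For a bounded measurable $c:\Theta^2\to[0,\infty)$, put

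$$\Psi_\nu(c)=\int\log\Big(1+\int\big(e^{c(\theta,\theta')}-1\big)^2\nu(d\theta)\Big)\nu(d\theta').$$

**Lemma 1.**

(a) *If $|H(\theta)-H(\theta')|\le c(\theta,\theta')$ for all $\theta,\theta'$, then $J(\nu,\nu_H)\le4\Psi_\nu(c)$.*

(b) *Let $U$ be a bounded, jointly measurable random function. Suppose that $\Pr\{U(\theta)-U(\theta')\ge2c(\theta,\theta')\}\ge p>0$ whenever $c(\theta,\theta')>0$. Then $\Psi_\nu(c)\le(3/p)\,\mathbb E\,\mathrm{KL}(\nu\|\nu_U)$.*

Appendix A.1 contains the proof. The lemma assumes nothing about $\nu$. The condition on $U$ concerns one pair of parameters at a time, yet the conclusion covers all admissible $H$ simultaneously. We take $H$ to be the adversary's change to the loss, and $U$ the centred loss of additional clean points.

**Lemma 2.** *Suppose B1 holds. Let $\tau\ge0$ and $\kappa\ge1$ be such that $\rho\le\kappa\sigma$ for all pairs with $\rho>\tau$. Set $m=\lceil16\kappa^2k^2\rceil$, $N=n+m$, and*

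$$W_N(\theta)=\sum_{i=1}^N\big(\mathbb P_0\ell_\theta-\ell_\theta(X_i)\big),\qquad\widetilde\Pi\propto e^{-\beta nR+\beta W_N}\pi.$$

*Then*

$$\mathbb E\,\mathcal I_n(k)\le4\,\mathbb E\,\Psi_{\Pi_n}(\beta k\rho)\le72\beta\,\frac mN\,\mathbb E\big[\widetilde\Pi W_N\big]+4\big(e^{\beta k\tau}-1\big)^2.$$

This is proved in Appendix A.2. The adversary no longer appears on the right, where $\mathbb E[\widetilde\Pi W_N]/N$ is an ordinary generalisation error. The additional points are used only in the proof.

## 4 Robustness

We begin by showing that bounded influence alone gives no rate (Section 4.1). We then state the main theorem and its sharpness (Section 4.2), verify the assumptions for neural surrogates (Section 4.3), and treat the conjugate case (Section 4.4).

### 4.1 Limits of Bounded Influence

**Proposition 1.** *Each of the following can occur under assumptions A1, A2 and A4 of Bharti et al. (2026).*

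(a) *The posterior cannot be normalised, whatever the data.*

(b) *B1 also holds, but $\mathcal I_n(1)\ge c$ for a constant $c>0$, every $n$ and every dataset.*

The examples are in Appendix A.3. Part (a) shows that (A4) with unbounded $f$ and $g$ does not ensure that there is a posterior to study. Part (b) shows that a further assumption is needed for the influence to decay. Clean data must be able to detect any change of parameter that an outlier can exploit.

### 4.2 Sharp Robustness of Neural Score-matching Bayes

**Assumption B2.** There are finite constants $\kappa\ge1$, $\lambda$ and $D$ such that $\rho\le\kappa\sigma$ and $\rho\le\lambda\Delta$ on $\Theta^2$, and $\mathbb EY_N^2\le D$ for all $N$, where

$$Y_N=\sup_{\rho(\theta,\theta')>0}\frac{|W_N(\theta)-W_N(\theta')|}{\sqrt N\,\rho(\theta,\theta')}.$$

This assumption does not require $R$ to have a unique minimiser, any curvature, or a small minimum. Section 4.3 shows that it follows from the architecture and the weight.

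**Theorem 1.** *Suppose B1 and B2 hold. For every prior, every $\beta>0$, every $n\ge1$ and every $k\ge1$,*

$$\mathbb E\,\mathcal I_n(k)\le\Gamma_n(k):=2500\,\beta\kappa^2k^2\left(\frac{\lambda^2D}{n}+\frac{\lambda\sqrt D\,\delta_n}{\sqrt{n+\kappa^2k^2}}\right).\tag{2}$$

*The contaminated posteriors satisfy*

$$\Big(\mathbb E\sup_{\mathbb Q\in\mathcal N_k}\Pi_{\mathbb Q}R\Big)^{1/2}\le\delta_n+2\lambda\Big(\sqrt{D/n}+k/n\Big).\tag{3}$$

*If the prior has a density, then also*

$$\mathbb E\sup_{x^c}\frac1n\int|\operatorname{PIF}(x^c,\theta)|\,d\theta\le\Gamma_n(1)^{1/2}+\Gamma_n(1).\tag{4}$$

See Appendix A.4. By Pinsker's inequality, (2) controls the change in probability of every credible set. Inequality (3) remains informative when $k/n$ is fixed. Inequality (4) gives a rate for the influence function of Bharti et al., scaled by the mass $1/n$ of one observation.

The prior enters only through $\delta_n$. We call it *doubling* if, for some constant $A$,

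$$\pi(R\le\delta^2+2r)\le A\,\pi(R\le\delta^2+r)\qquad\text{for all }r>0.$$

This holds whenever $\pi(R\le\delta^2+r)\asymp r^a\log^b(1/r)$ as $r\to0$, the usual behaviour in both regular and singular models.

**Corollary 1.** *Suppose B1 and B2 hold, fix $\beta$, and let $1\le k\le n$.*

(a) *For every prior, $\mathbb E\,\mathcal I_n(k)\le Ck^2/(k+\sqrt n)$, with $C$ independent of $n$, $k$ and the prior.*

(b) *For a doubling prior, (1) holds with a constant depending only on $\beta,\kappa,\lambda,D,A$.*

(c) *If only $\pi(R\le\delta^2+r)\ge cr^a$ for some $a,c>0$ and all $r\in(0,1]$, then (1) holds with its first term multiplied by $\sqrt{\log(en)}$.*

Both terms of (1) are necessary, even for a Gaussian surrogate.

**Theorem 2.** *Fix $\beta>0$. There are constants $c,c_0>0$ and Gaussian surrogates on $\mathbb R^4$, one for each $\delta\in[0,c_0]$, with the following properties. With an IMQ weight and a uniform prior, they satisfy B1, B2 and the doubling condition with constants independent of $\delta$. For all integers $1\le k\le n$,*

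$$\Pr\left\{\mathcal I_n(k)\ge c\Big(\frac{k^2}n+\frac{k^2\delta}{k+\sqrt n}\Big)\right\}\ge c.$$

*The adversary needs only to replace $k$ observations by copies of one unit vector.*

The construction is in Appendix A.5. The simulator has a parameter that does not affect the data, but the surrogate depends on it slightly. Sampling noise then concentrates the posterior for this parameter at a random location, with width of order $(\delta\sqrt n)^{-1/2}$. Outliers move that location by about $k/\sqrt n$, and the two scales meet at $k\asymp n^{1/4}\delta^{-1/2}$. In the worst case, therefore, tolerating $o(\sqrt n)$ outliers requires training the surrogate to accuracy $\delta=O(n^{-1/2})$.

If no rate is required, compactness can replace B2.

**Theorem 3.** *Suppose B1 holds and $\{\ell_\theta:\theta\in\Theta\}$ is totally bounded in the supremum norm. Then $\mathbb E\,\mathcal I_n(k)\to0$ as $n\to\infty$, for every prior and all fixed $\beta$ and $k$.*

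The proof is in Appendix A.6.

### 4.3 Rates for Normalising Flows and Mixture Density Networks

The inequalities in B2 are delicate near pairs of parameters that give the same density, for example where two mixture components merge. Analyticity resolves this difficulty.

**Assumption B3.** The surrogate has the form $q(\cdot|\theta)=q_{e(\theta)}$, where $e$ is a measurable map into a compact subset $\mathcal K$ of an open set $V\subseteq\mathbb R^r$. The function $\log q_u(x)$ is real analytic on $V\times\mathcal X$, and each $q_u$ has finite moments of all orders. There are exponents $0<\alpha_0\le\alpha_1\le\cdots$ such that $s_u=\nabla_x\log q_u$ satisfies, for every multi-index $\gamma$ and locally uniformly in $u$,

$$\|\partial_u^\gamma s_u(x)\|=O\big((1+\|x\|)^{\alpha_{|\gamma|}}\big),\qquad|\partial_u^\gamma\nabla\cdot s_u(x)|=O\big((1+\|x\|)^{2\alpha_{|\gamma|}}\big).$$

**Proposition 2.** *Under B3 there is an integer $j_0$, depending only on $(q_u)$ and $\mathcal K$, with the following property. Let $w$ be positive and $C^1$, with bounded gradient and $w(x)=O((1+\|x\|)^{-\alpha_{j_0}})$. Let $p_0$ be as in B1. Then B1 and B2 hold, and $\kappa,\lambda,D$ depend only on $(q_u)$, $\mathcal K$, $w$ and $\mathbb P_0$.*

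Appendix A.7 gives the proof. We apply the proposition to two architectures.

**Masked autoregressive flows** (MAFs; Papamakarios et al., 2017). A layer maps $x$ to $z_i=(x_i-\mu_i)/\varsigma_i$, and the base distribution is standard Gaussian. As in the proof of Proposition 3 of Bharti et al. (2026), $\mu_i$ and $\varsigma_i$ are tanh networks of $x_{<i}$ and of the embedding $u=\tanh(V_0\theta+b_0)$, with a final softplus for $\varsigma_i$. That proof treats one layer.

**Mixture density networks** (MDNs; Bishop, 1994). The surrogate is a finite Gaussian mixture whose logits, means and covariances are measurable functions of $\theta$. We call it *bounded* if the logits, means, covariances and inverse covariances are bounded on $\Theta$. This holds for continuous output maps after a tanh layer, and for any continuous networks when $\Theta$ is compact.

**Corollary 2.** *Let $p_0$ be as in B1. Then B1 and B2 hold, so that Theorem 1 and Corollary 1 apply, for:*

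(a) *one-layer MAFs with any IMQ weight having $0<\zeta\le1$;*

(b) *MAFs of any depth and bounded MDNs, with any squared-exponential weight, or with any IMQ weight having $0<\zeta\le\zeta_0$, where $\zeta_0>0$ depends only on the surrogate.*

*In addition, Theorem 3 applies to bounded MDNs with any IMQ weight having $0<\zeta<2$.*

This is verified in Appendix A.8. The range in (a) is the one for which Bharti et al. obtain bounded influence. For MDNs, the constants $\kappa,\lambda,D$ depend on the networks only through the number of components and the output bounds. They do not grow with the size of the networks or with $d_\Theta$, and they stay fixed as training reduces $\delta$ within those bounds.

### 4.4 Rates for Conjugate Neural Score-matching Bayes

In the conjugate version, $q(x|\theta)\propto\exp(T(x)^\top\theta+b(x))$ with $T$ and $b$ in $C^2$, and the prior is Gaussian. After dropping a term free of $\theta$,

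$$\ell_\theta=\theta^\top M\theta+2\theta^\top B,\qquad M=w^2\nabla T\nabla T^\top,\qquad B_j=w^2\nabla T_j^\top\nabla b+\nabla\cdot(w^2\nabla T_j).$$

This loss is unbounded in $\theta$, so B1 fails. It is convex, however, and a standard log-Sobolev argument applies. We include the result for completeness.

**Proposition 3.** *Fix $\beta$. Suppose that $w$ is positive and $C^1$, that $p_0>0$, and that $M$ and $B$ are bounded. There are $c,C>0$ such that, with probability at least $1-Ce^{-cn}$, we have $\mathcal I_n(k)\le Ck^2/n$ for all $1\le k\le cn$.*

See Appendix A.9. Boundedness of $M$ and $B$ follows from the growth assumption in Theorem 3 of Bharti et al. (2026), whose conclusion is a finite bound for $k=1$.

## 5 Conclusion

We have replaced the bounded-influence guarantee for NSM-Bayes by a finite-sample bound for any number of adversarial outliers. The bound is sharp in the sample size, the number of outliers and the surrogate error. It shows that training a surrogate more accurately also improves its worst-case tolerance of outliers.

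Some limitations remain. Outside the conjugate case we need a loss that is bounded in $\theta$, which excludes the MDNs with unbounded means allowed by Bharti et al. As in their proofs, the weight and learning rate are held fixed, so tuning them on the contaminated sample is not covered. The constants in Proposition 2 and the value of $\zeta_0$ are not explicit, and we make no claim of optimality in the dimension.

## References

- Altamirano, M., Briol, F.-X. and Knoblauch, J. (2023). Robust and scalable Bayesian online changepoint detection. *ICML*.
- Altamirano, M., Briol, F.-X. and Knoblauch, J. (2024). Robust and conjugate Gaussian process regression. *ICML*.
- Aminian, G., Bu, Y., Toni, L., Rodrigues, M. and Wornell, G. (2021). An exact characterization of the generalization error for the Gibbs algorithm. *NeurIPS*.
- Atiyah, M. F. (1970). Resolution of singularities and division of distributions. *Comm. Pure Appl. Math.* 23.
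- Baraud, Y. (2021). From robust tests to Bayes-like posterior distributions. arXiv:2107.12011.
- Barp, A., Briol, F.-X., Duncan, A., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. *NeurIPS*.
- Bharti, A., Dellaporta, C., Hikida, Y. and Briol, F.-X. (2026). Amortised and provably-robust simulation-based inference. arXiv:2602.11325.
- Bhatia, K., Ma, Y.-A., Dragan, A., Bartlett, P. and Jordan, M. (2019). Bayesian robustness: a nonasymptotic viewpoint. arXiv:1907.11826.
- Bishop, C. (1994). Mixture density networks. Technical report, Aston University.
- Bissiri, P., Holmes, C. and Walker, S. (2016). A general framework for updating belief distributions. *JRSS B* 78.
- Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *JMLR* 7.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Chérief-Abdellatif, B.-E. and Alquier, P. (2020). MMD-Bayes: robust Bayesian estimation via maximum mean discrepancy. *AABI*.
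- Cranmer, K., Brehmer, J. and Louppe, G. (2020). The frontier of simulation-based inference. *PNAS* 117.
- Ghosh, A. and Basu, A. (2016). Robust Bayes estimation using the density power divergence. *Ann. Inst. Statist. Math.* 68.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Khoo, S., Prangle, D., Liu, S. and Beaumont, M. (2026). Minimum distance summaries for robust neural posterior estimation. arXiv:2602.09161.
- Khribch, E. M. and Alquier, P. (2026). Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325.
- Marusic, J., Avella Medina, M. and Rush, C. (2025). A theoretical framework for M-posteriors. arXiv:2510.01358.
- Matsubara, T., Knoblauch, J., Briol, F.-X. and Oates, C. (2022). Robust generalised Bayesian inference for intractable likelihoods. *JRSS B* 84.
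- *Measuring the influence of additional data: asymptotics of posterior loss covariance and variance in singular models* (2026). arXiv:2612.32978.
- Papamakarios, G., Pavlakou, T. and Murray, I. (2017). Masked autoregressive flow for density estimation. *NeurIPS*.
- Shevtsova, I. (2011). On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- Wu, B., Tian, P., Wang, Y. and Blei, D. (2026). Distributionally robust posterior sampling: a variational approach. arXiv:2612.18049.

# Supplementary Materials

## A Proofs

We use two elementary facts. The first is that $J(\nu,\nu_H)=\nu_HH-\nu H$. The second is that $\int\nabla\cdot Y\,dx=0$ for any $C^1$ vector field such that $Y$ and $\nabla\cdot Y$ are integrable, as follows by multiplying $Y$ by expanding cut-off functions. Under B1, the choice $Y=p_0w^2s_\theta$ gives $\mathbb P_0\ell_\theta=R(\theta)-\mathbb P_0(w^2\|\nabla\log p_0\|^2)$.

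### A.1 Proof of Lemma 1

**(a)** Fix $\theta'$ and let $G=H-H(\theta')$. The function $\Lambda(t)=\log\nu(e^{tG})-t\,\nu G$ is convex and non-negative. Hence

$$J(\nu,\nu_H)=\Lambda'(1)\le\Lambda(2)-\Lambda(1)\le\Lambda(2)+\Lambda(-2)=\log\big[\nu(e^{2G})\,\nu(e^{-2G})\big].$$

By the arithmetic–geometric mean inequality, this is at most

$$2\log\nu(\cosh2G)=2\log\big(1+2\nu(\sinh^2G)\big)\le4\log\big(1+\nu(\sinh^2G)\big).$$

Now use $|\sinh G(\theta)|\le e^{c(\theta,\theta')}-1$ and integrate over $\theta'$.

**(b)** First fix a realisation of $U$. Put $f=d\nu_U/d\nu$, $a=\nu\sqrt f$ and $K=\mathrm{KL}(\nu\|\nu_U)=-\nu\log f$. Jensen's inequality gives $a^2\ge e^{-K}$. Define

$$T_U(\theta')=\int\big(e^{(U(\theta)-U(\theta'))/2}-1\big)^2\nu(d\theta)=\frac{1-2a\sqrt{f(\theta')}+f(\theta')}{f(\theta')}.$$

A second application of Jensen's inequality gives

$$\nu\log(1+T_U)=K+\nu\log\big(1-2a\sqrt f+2f\big)\le K+\log(3-2a^2)\le K+2(1-a^2)\le3K.\tag{5}$$

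Next fix $\theta'$, and let $T=\int(e^{c(\theta,\theta')}-1)^2\nu(d\theta)$. Let $T'$ be the same integral restricted to $\{\theta:U(\theta)-U(\theta')\ge2c(\theta,\theta')\}$. Then $0\le T'\le T$ and $T'\le T_U(\theta')$, and $\mathbb ET'\ge pT$ by Fubini's theorem. If $T>0$, concavity gives $\log(1+T')\ge(T'/T)\log(1+T)$. In all cases, therefore,

$$\mathbb E\log\big(1+T_U(\theta')\big)\ge p\log(1+T).$$

Integrating over $\theta'$ and using (5) completes the proof. ∎

### A.2 Proof of Lemma 2

For $\mathbb Q\in\mathcal N_k$, we have $\Pi_{\mathbb Q}=(\Pi_n)_H$ with $H(\theta)=-\beta n(\mathbb Q-\mathbb P_n)\ell_\theta$. By the definition of $\mathcal N_k$,

$$|H(\theta)-H(\theta')|\le\beta k\,\rho(\theta,\theta').\tag{6}$$

Lemma 1(a) gives the first inequality. Let $c=\beta k\rho\,\mathbf 1\{\rho>\tau\}$. Since $\log(1+x+y)\le\log(1+x)+y$ for $x,y\ge0$,

$$\Psi_{\Pi_n}(\beta k\rho)\le\Psi_{\Pi_n}(c)+(e^{\beta k\tau}-1)^2.\tag{7}$$

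Set $U=\beta(W_N-W_n)$, which is centred and independent of $\Pi_n$. Take a pair with $\rho>\tau$. Then $(U(\theta)-U(\theta'))/\beta$ is a sum of $m$ independent copies of a centred variable $\xi$ with variance $\sigma^2>0$ and $|\xi|\le\rho\le\kappa\sigma$.

By the Berry–Esseen theorem with constant $1/2$ (Shevtsova, 2011), the distribution function of the standardised sum differs from the standard normal distribution function $\Phi$ by at most

$$\frac{\mathbb E|\xi|^3}{2\sigma^3\sqrt m}\le\frac{\kappa}{2\sqrt m}\le\frac18.$$

Also $\sigma\sqrt m/2\ge2k\kappa\sigma\ge2k\rho$. Consequently

$$\Pr\{U(\theta)-U(\theta')\ge2c(\theta,\theta')\}\ge1-\Phi(1/2)-1/8>1/6.$$

We have $\Pi_n\propto e^{-\beta nR+\beta W_n}\pi$, so $(\Pi_n)_U=\widetilde\Pi$. Applying Lemma 1(b) conditionally on $X_1,\dots,X_n$ gives

$$\mathbb E\,\Psi_{\Pi_n}(c)\le18\,\mathbb E\,J(\Pi_n,\widetilde\Pi)=18\,\mathbb E\big[\widetilde\Pi U-\Pi_nU\big]=18\,\mathbb E\big[\widetilde\Pi U\big].$$

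The measure $\widetilde\Pi$ is a symmetric function of $X_1,\dots,X_N$. Each of the $N$ summands of $W_N$ therefore has the same expected integral under it. Since $U/\beta$ consists of $m$ of them, $\mathbb E[\widetilde\Pi U]=\beta(m/N)\,\mathbb E[\widetilde\Pi W_N]$. Combining this with (7) proves the lemma. ∎

### A.3 Proof of Proposition 1

In both examples $d=1$, $w\equiv1$ and $\mathbb P_0=\mathcal N(0,1)$.

**(a)** Let $q$ be Cauchy with location $\mu$ and scale $\varsigma$, and give $(\mu,\log\varsigma)$ a standard Gaussian prior. The assumptions hold with $f=1/\varsigma$ and $g=2/\varsigma^2$. With $z=x-\mu$,

$$\ell_\theta(x)=\frac{8z^2-4\varsigma^2}{(\varsigma^2+z^2)^2}.$$

If $|\mu-X_1|\le\varsigma/2$, every observation equal to $X_1$ has loss at most $-\varsigma^{-2}$. The other losses stay bounded above as $\varsigma\to0$. Given a small $\varsigma$, these values of $\mu$ have prior mass at least $c\varsigma$. The normalising constant is therefore at least a multiple of

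$$\int_0^{\varsigma_0}\exp\big(\beta\varsigma^{-2}-\tfrac12\log^2\varsigma\big)\,d\varsigma=\infty.$$

**(b)** Let $\theta$ be uniform on $[0,1)$, with binary digits $b_1,b_2,\dots$. Take a smooth $v$ equal to $|x|$ for $|x|\ge1$, and a smooth non-zero $\varphi$ supported in $(0,1)$. Put

$$q(x|\theta)\propto\exp\Big(-v(x)+\sum_{j\ge1}b_j\,\varphi(x-j)\Big).$$

The score and its derivative are uniformly bounded, so all the assumptions hold. For $t\in(0,1)$ and $j\ge1$, we have $\ell_\theta(j+t)=1+b_j\chi(t)$, where $\chi=\varphi'^2-2\varphi'+2\varphi''$. Since $\int\chi=\int\varphi'^2>0$, we can fix $t$ with $\chi(t)\ne0$.

Choose $j$ larger than every observation. Replacing one observation by $j+t$ changes the posterior odds of $b_j=1$ from $1$ to $e^{-\beta\chi(t)}$. The data-processing inequality gives the claim. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Write $t=\beta n$ and $\bar\Pi=\Pi_{\mathbb P_0}\propto e^{-tR}\pi$. Jensen's inequality gives $\bar\Pi R\le\delta_n^2$.

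**Lemma 3.** *Let $G$ be bounded and measurable, with $|G(\theta)-G(\theta')|\le ta\big(\sqrt{R(\theta)}+\sqrt{R(\theta')}\big)$ for some $a\ge0$. Then*

$$(\bar\Pi_GR)^{1/2}\le\delta_n+2a,\qquad\bar\Pi_GG-\bar\Pi G\le2ta(\delta_n+a).$$

*Proof.* Let $y=(\bar\Pi_GR)^{1/2}$. Integrating the hypothesis against $\bar\Pi_G\otimes\bar\Pi$ gives

$$\mathrm{KL}(\bar\Pi_G\|\bar\Pi)\le\bar\Pi_GG-\bar\Pi G\le ta(y+\delta_n).$$

The Donsker–Varadhan inequality gives $ty^2/2\le\mathrm{KL}(\bar\Pi_G\|\bar\Pi)+\log\bar\Pi(e^{tR/2})$, and the last term equals $t\delta_n^2/2$. Thus $y^2-\delta_n^2\le2a(y+\delta_n)$, so $y\le\delta_n+2a$. Substituting this into the display gives the second claim. ∎

**Proof of (2).** The triangle inequality gives $\Delta(\theta,\theta')\le\sqrt{R(\theta)}+\sqrt{R(\theta')}$. Also $W_N(\theta)=W_N(\theta')$ when $\rho(\theta,\theta')=0$. Hence B2 implies, for all pairs and all $N$,

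$$|W_N(\theta)-W_N(\theta')|\le\lambda\sqrt N\,Y_N\big(\sqrt{R(\theta)}+\sqrt{R(\theta')}\big).\tag{8}$$

Take $m$ and $N$ as in Lemma 2. Apply Lemma 3 with $G=\beta W_N$ and $a=\lambda\sqrt N\,Y_N/n$, so that $\bar\Pi_G=\widetilde\Pi$. Since $\bar\Pi$ is deterministic, $\mathbb E[\bar\Pi W_N]=0$. Therefore

$$\mathbb E\big[\widetilde\Pi W_N\big]\le2n\,\mathbb E\big[a(\delta_n+a)\big]\le2\lambda\sqrt{ND}\,\delta_n+2\lambda^2DN/n.$$

Lemma 2 with $\tau=0$ now yields

$$\mathbb E\,\mathcal I_n(k)\le4\,\mathbb E\,\Psi_{\Pi_n}(\beta k\rho)\le144\beta m\Big(\frac{\lambda\sqrt D\,\delta_n}{\sqrt N}+\frac{\lambda^2D}n\Big)\le\Gamma_n(k),\tag{9}$$

because $\kappa^2k^2\le m\le17\kappa^2k^2$.

**Proof of (3).** For $\mathbb Q\in\mathcal N_k$, we have $\Pi_{\mathbb Q}=\bar\Pi_G$ with $G=\beta W_n+H$ and $H$ as in (6). By (6), (8) and $\rho\le\lambda\Delta$, Lemma 3 applies with $a=\lambda(Y_n/\sqrt n+k/n)$. This does not depend on $\mathbb Q$, so Minkowski's inequality gives (3).

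**Proof of (4).** Let $H(\theta)=-\beta(\ell_\theta(x^c)-\mathbb P_n\ell_\theta)$. Differentiating under the integral shows that $\operatorname{PIF}(x^c,\cdot)$ equals $n(H-\Pi_nH)$ times the density of $\Pi_n$. Thus

$$\frac1n\int|\operatorname{PIF}(x^c,\theta)|\,d\theta\le\Pi_ny,\qquad y(\theta')=\int\beta\rho(\theta,\theta')\,\Pi_n(d\theta).$$

Put $\phi=\log(1+(e^y-1)^2)$. We have $\phi\ge y^2/2$ when $y\le1$, and $\phi\ge y$ when $y\ge1$. Hence $y\le\sqrt{2\phi}+\phi$. Convexity of $(e^y-1)^2$ on $[0,\infty)$ gives $\Pi_n\phi\le\Psi_{\Pi_n}(\beta\rho)$. The claim follows from Jensen's inequality and (9) with $k=1$. ∎

**Proof of Corollary 1.** Part (a) follows from (2) and $\delta_n^2\le\sup R$. For the other parts, let

$$Z(t)=\pi\big(e^{-t(R-\delta^2)}\big)=\int_0^\infty e^{-y}\,\pi(R\le\delta^2+y/t)\,dy,$$

so that $\delta_n^2=\delta^2+(2/t)\log\big(Z(t/2)/Z(t)\big)$. In (b), $Z(t/2)\le AZ(t)$, and so $\delta_n\le\delta+\sqrt{2\log A/t}$. In (c), $Z(t/2)\le1$ and $Z(t)\ge ce^{-1}\max\{1,t\}^{-a}$, and so $\delta_n\le\delta+C\sqrt{\log(en)/n}$. Substitute these bounds into (2). ∎

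### A.5 Proof of Theorem 2

**The model.** Let $\theta=(\theta_1,\theta_2)$ be a pair of angles with the uniform prior. Take $\mathbb P_0=\mathcal N(0,I_4)$ and $w(x)=(1+\|x\|^2)^{-1}$. For $h\in[0,1]$, let

$$q(\cdot|\theta)=\mathcal N(\mu(\theta),I_4),\qquad\mu(\theta)=(\cos\theta_1-1,\ \sin\theta_1,\ h\cos\theta_2,\ h\sin\theta_2).$$

The case $h=0$ plays the role of the simulator. With $\omega=\mathbb P_0w^2$, we have $R(\theta)=\omega(2-2\cos\theta_1+h^2)$. Thus $\delta=h\sqrt\omega$, and we take $c_0=\sqrt\omega$.

The mass $\pi(R\le\delta^2+r)\asymp\min\{1,\sqrt r\}$ does not depend on $h$, so the prior is doubling uniformly in $h$. Assumption B3 holds for $q_u=\mathcal N(u,I_4)$, with $\mathcal K=\{\|u\|\le3\}$ and all $\alpha_j=1$. Proposition 2 therefore gives B1 and B2 uniformly in $h$.

**The posterior.** Let $\psi(x)=w^2x-\nabla w^2=(w^2+4w^3)x$. Up to a term free of $\theta$, the loss is $w^2\|\mu(\theta)\|^2-2\mu(\theta)^\top\psi$. Define

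$$\chi_1=(\psi_1+w^2,\ \psi_2),\qquad\chi_2=(\psi_3,\ \psi_4),\qquad h_1=1,\quad h_2=h.$$

Let $L$ bound $\|\chi_1\|$ and $\|\chi_2\|$. Under the posterior the angles are independent, and $\theta_j$ has density proportional to $\exp(\eta_j^\top(\cos\theta_j,\sin\theta_j))$, where

$$\eta_j=2\beta h_jS_j,\qquad S_j=\sum_{i=1}^n\chi_j(X_i).$$

Under this von Mises law with parameter $\eta\neq0$, the mean of $(\cos\theta_j,\sin\theta_j)$ is $a(\|\eta\|)\,\eta/\|\eta\|$. The function $a$ vanishes at $0$ and is strictly increasing, since its derivative is a variance. For parameters $\eta,\eta'$ with lengths $r,r'>0$ at angle $\varphi$, the symmetrised divergence is

$$(r-r')\big(a(r)-a(r')\big)+(1-\cos\varphi)\big(r\,a(r')+r'a(r)\big)\ \ge\ \tfrac12\,r'a(r)\sin^2\varphi.\tag{10}$$

**The attack.** Fix $j$ with $h_j>0$, and suppose $S_j\ne0$. For a unit vector $y$ in the $j$-th coordinate plane, $\chi_j(y)$ equals $\frac34y$ plus a vector independent of $y$. Replace $X_1,\dots,X_k$ by such a $y$, chosen orthogonal to $S_j$.

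The new sum $S_j'$ equals $\frac34ky$ plus a vector independent of $y$. One of the two signs of $y$ therefore gives $y^\top S_j'\ge3k/4$. Also $\|S_j'\|\le\|S_j\|+2Lk$, and $|\sin\varphi|=|y^\top S'_j|/\|S'_j\|$. Since $J$ is additive over independent coordinates, (10) gives

$$\mathcal I_n(k)\ge\frac9{16}\,a\big(2\beta h_j\|S_j\|\big)\,\frac{\beta h_jk^2}{\|S_j\|+2Lk}.\tag{11}$$

For $j=1$, the first coordinate of $S_1$ has mean $n\omega$, and $\|S_1\|\le Ln$. Hence $\|S_1\|\ge n\omega/2$ with probability at least $\omega/(2L)$. On this event, (11) is at least $ck^2/n$.

For $j=2$, the summands are bounded, centred and non-degenerate. Hence $\mathbb E\|S_2\|^2\asymp n$ and $\mathbb E\|S_2\|^4\lesssim n^2$. By the Paley–Zygmund and Markov inequalities, there are constants $c_1,c_2,c_3>0$ such that $c_1\sqrt n\le\|S_2\|\le c_2\sqrt n$ with probability at least $c_3$. If $h\ge n^{-1/2}$, then on this event (11) is at least $chk^2/(k+\sqrt n)$.

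Use $j=1$ when $hk^2/(k+\sqrt n)\le k^2/n$. Otherwise $h>n^{-1/2}$, and we use $j=2$. In both cases we obtain a constant multiple of the larger term, which proves the theorem. ∎

### A.6 Proof of Theorem 3

Fix $\tau>0$. The closure of $\{\ell_\theta-\ell_{\theta'}\}$ is compact in the space of bounded continuous functions. So is its subset on which $\operatorname{osc}\ge\tau$. The standard deviation under $\mathbb P_0$ is continuous on this subset, and it is positive because $p_0>0$. The hypothesis of Lemma 2 therefore holds for some finite $\kappa$.

A finite net and the law of large numbers give $\mathbb E\sup_\theta|W_N(\theta)|/N\to0$. Since $m$ does not depend on $n$, Lemma 2 gives

$$\limsup_{n\to\infty}\mathbb E\,\mathcal I_n(k)\le4(e^{\beta k\tau}-1)^2.$$

Let $\tau\to0$. ∎

### A.7 Proof of Proposition 2

We use Hironaka's resolution theorem in the following form (Atiyah, 1970; Watanabe, 2009, Theorem 2.3).

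> Let $b$ be real analytic near $z_0$, with $b(z_0)=0$ and $b$ not identically zero near $z_0$. There is a proper real analytic map $g$, from a real analytic manifold of the same dimension onto a neighbourhood of $z_0$, with the following property. Every point of the manifold is the origin of local coordinates in which $b\circ g$ is a monomial times a nowhere-vanishing analytic function.

**Step 1: charts.** Define the real analytic function

$$b(u,u')=\int_{\|x\|\le1}\|s_u(x)-s_{u'}(x)\|^2dx,\qquad(u,u')\in V^2.$$

If $b(u,u')=0$, then $s_u=s_{u'}$ everywhere by analyticity. Such pairs have $\rho=0$ and can be ignored in B2.

Let $\mathcal C=[-1,1]^{2r}$. Apply the resolution theorem at the zeros of $b$ in $\mathcal K^2$ near which $b\not\equiv0$, and use affine charts where $b>0$. By properness and compactness, there are finitely many maps $g$ into $V^2$, each analytic near $\mathcal C$, whose images $g(\mathcal C)$ cover $\mathcal K^2\cap\{b>0\}$. In each chart,

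$$b(g(v))=c(v)\,v^{2\gamma},\qquad c>0\text{ on }\mathcal C,\tag{12}$$

for an analytic $c$ and a multi-index $\gamma$. The exponents are even because $b\ge0$.

Let $j_0$ be one more than the largest $|\gamma|$ over the charts, or $1$ if there are no charts. It depends only on $(q_u)$ and $\mathcal K$. For $w$ as in the statement, B1 follows from B3 and $\nabla\cdot(w^2s_u)=2\nabla w^\top(ws_u)+w^2\nabla\cdot s_u$.

**Step 2: dividing the score difference.** Fix a chart. Write $(u,u')=g(v)$ and $G(v,x)=s_u(x)-s_{u'}(x)$. We claim that $\partial_{v_l}^jG=0$ on $\{v_l=0\}$, for all $x$, whenever $j<\gamma_l$.

Fix the other coordinates of $v$. Let $j$ be the least order, if any, at which this derivative is not identically zero in $x$. Being analytic in $x$, it is then non-zero almost everywhere. Fatou's lemma gives $\liminf_{v_l\to0}b(g(v))/v_l^{2j}>0$, and (12) forces $j\ge\gamma_l$. This proves the claim.

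Taylor's formula with integral remainder, applied in each coordinate in turn, now gives

$$G(v,x)=v^\gamma S(v,x),\qquad S(v,x)=\int_{[0,1]^{2r}}(\partial_v^\gamma G)(t_1v_1,\dots,t_{2r}v_{2r},x)\,\varpi(dt),$$

where $\varpi$ is a finite measure depending only on $\gamma$. This has three consequences.

1. By B3 and the chain rule, $wS$, $w^2\nabla\cdot S$ and their first derivatives in $v$ are bounded on $\mathcal C\times\mathcal X$.
2. As an integral of gradient fields, $S(v,\cdot)=\nabla\varphi_v$ for a smooth function $\varphi_v$. This function has polynomial growth because $S(v,\cdot)$ does.
3. By (12) and continuity, $\int_{\|x\|\le1}\|S(v,x)\|^2dx=c(v)>0$ for every $v\in\mathcal C$.

**Step 3: dividing the loss difference.** Let $\bar q=\sqrt{q_uq_{u'}}$, which has finite moments of all orders. The difference of the losses at $u$ and $u'$ is $v^\gamma F(v,\cdot)$, where

$$F=w^2(s_u+s_{u'})^\top S+2\nabla\cdot(w^2S)=\frac2{\bar q}\,\nabla\cdot(\bar q\,w^2S).$$

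By consequence 1 and B3, $F$ is bounded and is Lipschitz in $v$, uniformly in $x$.

We show that $F(v,\cdot)$ is non-constant for every $v\in\mathcal C$. The divergence identity gives $\int\bar qF\,dx=0$, so a constant $F(v,\cdot)$ would be zero. In that case,

$$0=\int\nabla\cdot(\varphi_v\,\bar q\,w^2S)\,dx=\int\bar q\,w^2\|S\|^2dx,$$

where integrability follows from consequences 1 and 2. This contradicts consequence 3.

**Step 4: verifying B2.** Since $p_0>0$, the continuous functions $v\mapsto\operatorname{Var}_{\mathbb P_0}F(v,\cdot)$ and $v\mapsto\mathbb P_0(w^2\|S(v,\cdot)\|^2)$ are positive on $\mathcal C$. They are therefore at least some $c_1^2>0$ on all the charts. Also $\operatorname{osc}F(v,\cdot)\le C_1$ for some finite $C_1$.

Suppose $(e(\theta),e(\theta'))=g(v)$. Then

$$c_1|v^\gamma|\le\sigma(\theta,\theta')\le\rho(\theta,\theta')\le C_1|v^\gamma|,\qquad\Delta(\theta,\theta')\ge c_1|v^\gamma|.$$

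We may thus take $\kappa=\lambda=C_1/c_1$. Moreover, $Y_N$ is at most $c_1^{-1}$ times the maximum over the charts of

$$\sup_{v\in\mathcal C}\Big|N^{-1/2}\sum_{i=1}^N\big(F(v,X_i)-\mathbb P_0F(v,\cdot)\big)\Big|.$$

By Hoeffding's inequality, this process has sub-Gaussian increments with respect to a fixed multiple of the Euclidean distance. Its variance at $v=0$ is bounded. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) then shows that the supremum has a second moment bounded uniformly in $N$. This gives $D$. None of these constants involves $e$ or $\pi$. ∎

### A.8 Proof of Corollary 2

Both types of weight are positive and $C^1$, with bounded gradient. The IMQ weight is $O((1+\|x\|)^{-2/\zeta})$, and the squared-exponential weight decays faster than every power. For (a) and (b), it is therefore enough to verify B3 and take $\zeta_0=2/\alpha_{j_0}$.

**MAFs.** The embedding $u$ lies in a compact cube, and we take $V=\mathbb R^r$. The last hidden layer is bounded, so $\mu_i$ is bounded and $\varsigma_i$ is bounded above and away from zero. By the chain rule, $\mu_i$, $1/\varsigma_i$ and $\log\varsigma_i$ are analytic in $(u,x)$, with each partial derivative bounded. For one layer,

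$$\log q_u(x)=\text{const}-\sum_i\Big(\frac{(x_i-\mu_i)^2}{2\varsigma_i^2}+\log\varsigma_i\Big).$$

Every partial derivative of this function is $O(1+\|x\|^2)$. We may thus take all $\alpha_j=2$, which gives $\zeta_0=1$.

For several layers, each layer is analytic with all derivatives of polynomial growth. Composition preserves this property, so finite exponents $\alpha_j$ exist. In the sampling direction each layer grows at most linearly, so all moments are finite at any depth.

**MDNs.** Let $u$ collect the logits, means and precision matrices, and let $V$ be the set where the precisions are positive definite. Boundedness places $u$ in a compact subset of $V$. We have $q_u=\sum_ie^{f_i}$, where each $f_i$ is quadratic in $x$ with coefficients analytic in $u$. With $\varrho=\operatorname{softmax}(f)$,

$$s_u=\sum_i\varrho_i\nabla f_i,\qquad\nabla\cdot s_u=\sum_i\varrho_i\big(\operatorname{Tr}\nabla^2f_i+\|\nabla f_i\|^2\big)-\|s_u\|^2.$$

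Every derivative of the softmax map is bounded. Each derivative in $u$ therefore raises the order of growth in $x$ by at most two, and B3 holds with $\alpha_j=2j+1$.

Finally, the IMQ weight satisfies $\|\nabla w^2\|\le Cw^2$. The loss is therefore $O((1+\|x\|)^{2-4/\zeta})$, uniformly over $u\in\mathcal K$. For $\zeta<2$ it vanishes uniformly at infinity. Being jointly continuous, it is then continuous in $u$ for the supremum norm. The image of $\mathcal K$ is compact, and Theorem 3 applies. ∎

### A.9 Proof of Proposition 3

If $v^\top(\mathbb P_0M)v=0$, then $\nabla T^\top v\equiv0$ by continuity and positivity of $w$ and $p_0$. Hence $Mv\equiv0$ and $v^\top B\equiv0$. The loss thus depends on $\theta$ only through its projection onto the range of $\mathbb P_0M$, and $J$ is unchanged by passing to that projection. We may therefore assume that $\mathbb P_0M\succeq aI$ with $a>0$.

Let $L$ bound $\|M\|$ and $\|B\|$. Hoeffding's inequality, applied to each entry, gives $\mathbb P_nM\succeq(a/2)I$ with probability at least $1-Ce^{-cn}$. Work on this event, and let $k\le an/(4L)$.

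Every $\mathbb Q\in\mathcal N_k$ then has $\mathbb QM\succeq(a/4)I$. If the prior is $\mathcal N(\mu,\Sigma)$, then $\Pi_{\mathbb Q}$ is Gaussian with precision $\Sigma^{-1}+2\beta n\,\mathbb QM\succeq(\beta na/2)I$. Its mean has norm at most $2\|\Sigma^{-1}\mu\|/(\beta na)+4L/a$. Its second moment is therefore bounded uniformly in $n$ and $\mathbb Q$.

The function $H=-\beta n(\mathbb Q-\mathbb P_n)\ell_\theta$ satisfies $\|\nabla H(\theta)\|\le4\beta kL(1+\|\theta\|)$. The Gaussian log-Sobolev inequality (Gross, 1975) states that

$$\mathrm{KL}(\nu'\|\nu)\le(2\alpha)^{-1}\,\nu'\big\|\nabla\log(d\nu'/d\nu)\big\|^2$$

when $\nu$ is Gaussian with precision at least $\alpha I$. Using it in both directions gives

$$J(\Pi_n,\Pi_{\mathbb Q})\le\frac{(\Pi_n+\Pi_{\mathbb Q})\|\nabla H\|^2}{\beta na}\le\frac{Ck^2}n.\qquad∎$$
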